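# On the Index of Degenerate Generalized Equations and the Gap Between the Aubin Property and Strong Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations with a $C^1$ base mapping over sets given by finitely many $C^2$ inequalities. The only constraint qualification is metric subregularity. A solution whose linearized problem has only the trivial solution carries a topological index. When the Jacobian of the base mapping is symmetric, we compute this index as an Euler integral over the polytope spanned by the extreme Lagrange multipliers. For any Jacobian, if the canonically perturbed solution map has the Aubin property, the absolute value of the index is the generic number of nearby solutions.

We then determine how far the Dontchev–Rockafellar equivalence between the Aubin property and strong regularity extends. For symmetric Jacobians, the shape of the critical cone guarantees the equivalence exactly when the cone is pointed or a line. For arbitrary Jacobians and 2-regular constraints, it does so exactly when the cone is neither a plane nor the product of a line and a nonzero pointed cone. The counterexamples have convex quadratic constraints with a Slater point, and every number of solution branches occurs.

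## 1. Introduction

Two notions dominate the Lipschitzian stability theory of variational problems. The Aubin property asks that solutions survive small perturbations and move at a linear rate. Strong regularity asks, in addition, that they remain locally unique. Dontchev and Rockafellar [6] proved that the two coincide for variational inequalities over convex polyhedra. Their theorem has been extended to curved constraints of nondegenerate type; see Ma and Sun [17] for $C^2$-cone reducible sets. This paper concerns problems whose Lagrange multipliers need not be unique.

Let $S(x)$ be the solution set of the generalized equation (GE)
$$0\in F(x,y)+\hat N_\Gamma(y),\qquad \Gamma=\{y\in\mathbb R^m\mid q_i(y)\le0,\ i=1,\dots,l\},\tag{1}$$
where $F$ is $C^1$, $q$ is $C^2$, and $\hat N_\Gamma$ is the regular normal cone. Fix $\bar y\in S(\bar x)$ and put $\bar y^*=-F(\bar x,\bar y)$. The canonically perturbed solution map is
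$$\Sigma(b)=\{y\mid b\in F(\bar x,y)+\hat N_\Gamma(y)\}.\tag{2}$$

Write $\bar\Lambda$ for the set of Lagrange multipliers and $K=T_\Gamma(\bar y)\cap\{\bar y^*\}^\perp$ for the critical cone. Put
$$J=\nabla_yF(\bar x,\bar y),\qquad A_\lambda=\nabla^2(\lambda^Tq)(\bar y),\qquad L_\lambda=J+A_\lambda,$$
and let $\bar\Lambda(v)$ be the set of maximizers of $v^TA_\lambda v$ over $\bar\Lambda$. Gfrerer and Outrata [11] established the formula
$$D\hat N_\Gamma(\bar y,\bar y^*)(v)=\{A_\lambda v\mid\lambda\in\bar\Lambda(v)\}+N_K(v)\tag{3}$$
for the graphical derivative under conditions weaker than the Mangasarian–Fromovitz constraint qualification (MFCQ). Chieu and Hien [5] showed that metric subregularity of the constraints suffices. In [11, Theorem 7], formula (3) gives isolated calmness of $S$ under the condition
$$0\in L_\lambda v+N_K(v),\quad\lambda\in\bar\Lambda(v)\qquad\Longrightarrow\qquad v=0.\tag{4}$$

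Condition (4) does not say how many solutions the perturbed problems have. Nor can one hope to characterize strong regularity by the data in (3): this is impossible already for local minimizers under MFCQ (Gfrerer and Mordukhovich [10]). We show that these data nevertheless determine the *difference* between the Aubin property and strong regularity.

There is such a difference. Consider the stationary points of
$$y_3-\tfrac34(y_1^2+y_2^2)\quad\text{subject to}\quad y_1^2\le y_3,\quad y_2^2\le y_3.\tag{5}$$
The constraints are convex and have a Slater point. As we shall see, $\Sigma$ has the Aubin property at the origin and is generically three-valued.

Our results, all under metric subregularity of the constraints, are the following.

* Under (4) the solution has an integer index. For symmetric $J$ it is the Euler integral, over a polytope of multipliers, of the indices of polyhedral problems (Theorem 1).
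* The Aubin property of $\Sigma$ implies (4), and the absolute value of the index is then the generic number of solutions (Theorem 2).
* Under the Aubin property, uniqueness can fail only if a difference of Hessians has rank two and is indefinite on one of certain explicit subspaces (Theorem 3).
* We classify the critical cones that force the Dontchev–Rockafellar equivalence, both for symmetric $J$ and for arbitrary $J$ with 2-regular constraints (Theorem 4).

Several ingredients come from earlier work. Degree theory and normal maps have been used in stability analysis by Kojima [16], Robinson [22], Pang and Ralph [20], and Gowda [13], among others. Fusek [9] proved that metrically regular, directionally differentiable Lipschitz maps of $\mathbb R^m$ have isolated zeros. Klatte and Kummer [15] give a $C^{1,1}$ function with nonunique stationary points that have the Aubin property. Our examples produce the same winding effect with smooth data. The idea of studying quadratic inequalities through their convex combinations is due to Agrachev [1]; see also Agrachev and Lerario [2]. When $K$ is a subspace, the Euler characteristic computation in Theorem 1 is essentially theirs.

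Closest to Theorem 2 is the recent work of Ouyang and Milzarek [19]. They give a second subderivative criterion for passing from metric to strong metric regularity for subdifferentials of definable prox-regular functions. Here the constraints are merely $C^2$, and $F$ need not be a gradient.

Section 2 collects the results we quote, and Section 3 reduces the GE to a homogeneous model. Sections 4 and 5 treat the index and the multiplicity of $\Sigma$. Section 6 contains the applications, including the classification, and Section 7 concludes.

We write $\operatorname{ri}C$ for the relative interior of a convex set, $\operatorname{par}C=\operatorname{span}(C-C)$, $\delta_C$ for the indicator function, and $K^\circ$ for the polar cone. A cone is *pointed* if it contains no line. For a matrix $L$ and a subspace $U$, we denote by $L|_U$ the restriction of the bilinear form of $L$ to $U$. Its determinant is $1$ if $U=\{0\}$.

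## 2. Background from variational analysis and topology

The map $\Sigma$ has the *Aubin property* at $(0,\bar y)$ if, for some $\kappa$, we have $d(y,\Sigma(b'))\le\kappa\|b-b'\|$ for all $(b,y)\in\operatorname{gph}\Sigma$ near $(0,\bar y)$ and all $b'$ near $0$. This is the same as metric regularity of $\Sigma^{-1}$. The GE is *strongly regular* if $\Sigma$ has a single-valued Lipschitz localization at $(0,\bar y)$. If $\nabla_xF(\bar x,\bar y)$ is surjective, these properties are equivalent to the corresponding properties of $S$ [7, Sections 2C and 3F].

**Standing assumption (MSCQ).** There is $\kappa$ with $d(y,\Gamma)\le\kappa\|q(y)_+\|$ for all $y$ near $\bar y$.

**Proposition 1** ([11, Section 3 and proof of Theorem 2], [5]). *The cone $K$ is polyhedral, $\bar\Lambda(v)\ne\emptyset$ for every $v\in K$, and (3) holds.*

MSCQ persists, with the same $\kappa$, at all $y\in\Gamma$ near $\bar y$. If $I$ is the active index set at such a point and $y^*\in\hat N_\Gamma(y)$, then
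$$y^{*T}v\le\|y^*\|\,d(v,T_\Gamma(y))\le\kappa\|y^*\|\,\|(\nabla q_I(y)v)_+\|\quad\text{for all }v.$$
Thus $y^*$ is a subgradient of the right-hand side at $v=0$, and so it has a multiplier with
$$\|\lambda\|\le\kappa\|y^*\|.\tag{6}$$

**Proposition 2** (Dontchev and Rockafellar [6]). *Let $L$ be a matrix and $K$ a polyhedral convex cone. If $(L+N_K)^{-1}$ has the Aubin property at $(0,0)$, then it has a single-valued localization there.*

Let $\Phi$ be a continuous map from an open subset of $\mathbb R^m$ to $\mathbb R^m$. If $z$ is isolated in its fiber, $i(\Phi,z)$ denotes the local Brouwer degree at $z$. The *branch set* consists of the points at which $\Phi$ is not a local homeomorphism.

**Proposition 3** (Černavskii [4], Väisälä [24]; see [21, Section I.4]). *Let $\Phi$ be continuous and open on a connected open set, with discrete fibers. Then its branch set $B$ and the image $\Phi(B)$ have topological dimension at most $m-2$. The numbers $i(\Phi,z)$ are nonzero and have one sign, and $|i(\Phi,z)|=1$ exactly when $z\notin B$.*

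For a semialgebraic set, $\chi$ denotes the usual Euler characteristic and $\chi_c$ the alternating sum of the numbers of cells in a cell decomposition. They agree on compact sets. On a $k$-manifold without boundary, $\chi=(-1)^k\chi_c$ by Poincaré duality. For an integer-valued semialgebraic function $g$, put
$$\int g\,d\chi_c=\sum_j j\,\chi_c(g^{-1}(j)).$$
Integration along the fibers of a semialgebraic map gives again such a function, and Fubini's theorem holds ([8, Chapter 4], [25]).

**Proposition 4** (Morse [18]). *Let $e$ be $C^1$ and positively homogeneous of degree two on $\mathbb R^m$, with $\nabla e(z)\ne0$ for $z\ne0$. Then $i(\nabla e,0)=1-\chi(\{e<0\})$.*

This is Morse's boundary formula on the unit ball. Indeed, $0$ is a regular value of $e$ on the sphere, so by approximation we may take $e$ smooth there. The field $\nabla e$ points inward exactly where $e<0$. Its tangential part has total index $\chi(\{e<0\})$ on that region, by the Poincaré–Hopf theorem.

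## 3. Notation and auxiliary results

**Definition 1.** A *model* $(J,A,P,K)$ consists of an $m\times m$ matrix $J$, a linear family $\lambda\mapsto A_\lambda$ of symmetric matrices, a nonempty polytope $P$ of parameters $\lambda$, and a polyhedral convex cone $K\subset\mathbb R^m$. The *model of the GE* has the $J$, $A$ and $K$ of Section 1, and $P$ is the convex hull of the extreme points of $\bar\Lambda$.

For a model, let $P(v)$ be the face of $P$ on which $v^TA_\lambda v$ is maximal, and put
$$h(v)=\tfrac12\max_{\lambda\in P}v^TA_\lambda v+\delta_K(v),\qquad G(v)=Jv+\partial h(v).$$
Here $\partial h(v)=\{A_\lambda v\mid\lambda\in P(v)\}+N_K(v)$.

Take $\alpha>0$ with $\alpha\|A_\lambda\|\le\frac12$ on $P$. Then $h+\|\cdot-z\|^2/(2\alpha)$ is strongly convex, and we denote its minimizer by $p(z)$. The map $z\mapsto(p(z),(z-p(z))/\alpha)$ is a bi-Lipschitz homeomorphism of $\mathbb R^m$ onto $\operatorname{gph}\partial h$, with inverse $(v,v^*)\mapsto v+\alpha v^*$. The *normal map*
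$$\Psi(z)=Jp(z)+(z-p(z))/\alpha$$
is Lipschitz, positively homogeneous and semialgebraic.

**Definition 2.** A model is *nonsingular* if $0\in G(v)$ implies $v=0$, that is, if $\Psi^{-1}(0)=\{0\}$. Its *index* is then $\operatorname{ind}=i(\Psi,0)$. A model is *regular* if $G^{-1}$ has the Aubin property at $(0,0)$.

Since $(p,\Psi)$ is a bi-Lipschitz parametrization of $\operatorname{gph}G$, regularity is equivalent to metric regularity of $\Psi$ near $0$. By homogeneity, $\Psi$ is then metrically regular everywhere.

The minimizer $p(z)$ depends continuously on $(z,\alpha,A)$. Hence the index does not depend on $\alpha$, and it is constant when $(J,A)$ is deformed through nonsingular models.

In particular, for symmetric $C$ we may replace $J$ by $J-C$ and every $A_\lambda$ by $A_\lambda+C$ (adjoin to $\lambda$ a coordinate equal to one). This leaves $G$ unchanged, and the deformation by $tC$ shows that it preserves the index.

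Suppose that $K$ is a subspace and $h(v)=\frac12v^TA_\lambda v$ on $K$. Taking $C=-A_\lambda$ makes $p$ the orthogonal projection onto $K$ and $\Psi$ block triangular. For a nonsingular model of this kind we get
$$\operatorname{ind}=\operatorname{sign}\det(L_\lambda|_K).\tag{7}$$

**Lemma 1.** *Let $\Phi$ be Lipschitz near $\bar z\in\mathbb R^m$, with values in $\mathbb R^m$ and with directional derivative $\Psi$ at $\bar z$.*

(a) *If $\Psi^{-1}(0)=\{0\}$, then $\bar z$ is isolated in its fiber and $i(\Phi,\bar z)=i(\Psi,0)$.*

(b) *If $\Phi$ is metrically regular near $\bar z$, then $\Psi$ is metrically regular.*

*Proof.* We have $\Phi(\bar z+z)=\Phi(\bar z)+\Psi(z)+o(\|z\|)$. A linear homotopy on a small sphere gives (a).

For (b), fix $z$ and $b$. For small $t>0$ there is $z_t$ with $\Phi(\bar z+tz_t)=\Phi(\bar z)+tb$ and $\|z_t-z\|\le\kappa\|b-\Psi(z)\|+o(1)$, where $\kappa$ is a modulus of regularity. Any cluster point $z'$ satisfies $\Psi(z')=b$ and $\|z'-z\|\le\kappa\|b-\Psi(z)\|$. ∎

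**Lemma 2.** *For small $\alpha>0$, the projection $\Pi$ onto $\Gamma$ is single-valued and Lipschitz near $\bar z=\bar y+\alpha\bar y^*$. The map $z\mapsto(\Pi(z),(z-\Pi(z))/\alpha)$ is a bi-Lipschitz parametrization of a neighborhood of $(\bar y,\bar y^*)$ in $\operatorname{gph}\hat N_\Gamma$. The directional derivative at $\bar z$ of*
$$\Phi(z)=F(\bar x,\Pi(z))+(z-\Pi(z))/\alpha$$
*is the normal map $\Psi$ of the model of the GE. This model is nonsingular if and only if (4) holds.*

*Proof.* By (6) and Taylor's formula, there are $\rho,\delta>0$ such that
$$y^{*T}(y'-y)\le\rho\|y^*\|\|y'-y\|^2$$
whenever $y,y'\in\Gamma$ are within $\delta$ of $\bar y$ and $y^*\in\hat N_\Gamma(y)$. Put $R=\|\bar y^*\|+1$ and require $4\alpha\rho R\le1$ and $2\alpha R\le\delta$.

Consider the part of $\operatorname{gph}\hat N_\Gamma$ where $\|y-\bar y\|<\delta$ and $\|y^*\|<R$. For two of its points, $z_j=y_j+\alpha y_j^*$ satisfies
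$$(z_1-z_2)^T(y_1-y_2)\ge\tfrac12\|y_1-y_2\|^2.$$
So $(y,y^*)\mapsto y+\alpha y^*$ is injective on this part, with Lipschitz inverse. If $\|z-\bar y\|<\alpha R$ and $y$ is a nearest point to $z$ in $\Gamma$, then $(y,(z-y)/\alpha)$ belongs to this part. The first two assertions follow.

Write $\bar\Lambda=P+\mathcal R$, where $\mathcal R$ is the recession cone. By Proposition 1, $u^TA_\mu u\le0$ for $u\in K$ and $\mu\in\mathcal R$. Hence, for $v\in K$,
$$\bar\Lambda(v)=P(v)+\{\mu\in\mathcal R\mid v^TA_\mu v=0\}.$$
For $\mu$ in the last set, $v$ maximizes $u^TA_\mu u$ over $K$, so $A_\mu v\in N_K(v)$. The right-hand side of (3) is therefore $\partial h(v)$. This proves the last assertion.

It also shows that every cluster point $v$ of the bounded quotients $(\Pi(\bar z+tz)-\bar y)/t$, as $t\downarrow0$, satisfies $(z-v)/\alpha\in\partial h(v)$. Thus $v=p(z)$, and $\Phi'(\bar z;\cdot)=\Psi$. ∎

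The class of models is closed under differentiation.

**Lemma 3.** *Let $v^*\in\partial h(v)$ and put*
$$P'=\{\lambda\in P(v)\mid v^*-A_\lambda v\in N_K(v)\},\qquad K'=N_{\partial h(v)}(v^*).$$
*The directional derivative of $\Psi$ at $v+\alpha v^*$ is the normal map of the model $(J,A,P',K')$.*

We call $(J,A,P',K')$ the *derived model* at $(v,v^*)$.

*Proof.* The function $h$ is the composition of a quadratic map with the polyhedral function $(u,s)\mapsto\delta_K(u)+\max_{\lambda\in P}\lambda^Ts$. It is fully amenable, since the first component of the inner map is the identity. By [23, Theorem 13.14], its second epi-derivative at $v$ for $v^*$ is
$$u\mapsto\max_{\lambda\in P'}u^TA_\lambda u+\delta_{K'}(u).$$
This is twice the function $h'$ of the derived model. By [23, Theorem 13.40], the graphical derivative of $\partial h$ at $(v,v^*)$ is $\partial h'$. Now argue as at the end of the proof of Lemma 2. ∎

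## 4. Index of a solution

Under (4), Lemmas 1 and 2 show that $i(\Phi,\bar z)$ equals the index of the model of the GE. We call this number the *index of the solution* and denote it again by $\operatorname{ind}$. It depends only on the values and first derivatives of $F$ and $q$, and the second derivatives of $q$, at the reference point.

For a fixed multiplier $\lambda$, consider the polyhedral problem
$$0\in(L_\lambda+\varepsilon I)v+N_K(v).\tag{8}$$
Its model is nonsingular for all small $\varepsilon>0$, because $L_\lambda+\varepsilon I$ is then nonsingular on the span of every face of $K$. Let $\iota(\lambda)$ be its index, which is the same for all such $\varepsilon$.

**Theorem 1.** *Assume that (4) holds and $J$ is symmetric. Let $k=\dim K$ and*
$$\Omega=\{v\in K\mid v^TL_\lambda v<0\ \text{for all }\lambda\in P\}.$$
*Then*
$$\operatorname{ind}=1-\chi(\Omega)=1-(-1)^k\chi_c(\Omega\cap\operatorname{ri}K).\tag{9}$$
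*Moreover, $\iota$ is semialgebraic and*
$$\operatorname{ind}=\int_P\iota(\lambda)\,d\chi_c(\lambda).\tag{10}$$

*Proof.* We prove (9) for every nonsingular model with symmetric $J$. Moving $J$ into $h$, we may work with $J=0$ and the function
$$H(v)=\tfrac12\max_{\lambda\in P}v^TL_\lambda v+\delta_K(v).$$
The normal map is now the gradient of the Moreau envelope
$$e(z)=H(p(z))+\|z-p(z)\|^2/(2\alpha).$$
By Proposition 4, $\operatorname{ind}=1-\chi(\{e<0\})$.

Put $z_t=(1-t)z+tp(z)$ for $t\in[0,1]$. Then
$$H(p(z))\le e(z)\le H(z),\qquad e(z_t)\le e(z),\qquad H(z_t)\le H(z).$$
The inequality for $e(z_t)$ follows by using $p(z)$ as a competitor. The one for $H(z_t)$ follows from convexity of $H+\|\cdot-z\|^2/(2\alpha)$. Hence $p$ is a homotopy inverse of the inclusion of $\Omega=\{H<0\}$ in $\{e<0\}$. This gives the first equality in (9).

The set $\Omega$ is relatively open in $K$. It is therefore a $k$-manifold with boundary, homotopy equivalent to its interior $\Omega\cap\operatorname{ri}K$. This gives the second equality.

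Next put $\Omega_\lambda=\{v\in\operatorname{ri}K\mid v^TL_\lambda v<0\}$. The part of $\Omega_\lambda$ where $v^TL_\lambda v\ge-\varepsilon\|v\|^2$ is mapped into $[-\varepsilon,0)$ by the Rayleigh quotient. For small $\varepsilon$ all fibers over this interval have the same $\chi_c$. Since $\chi_c([-\varepsilon,0))=0$, that part has $\chi_c=0$. Formula (9) for problem (8) thus reads
$$\iota(\lambda)=1-(-1)^k\chi_c(\Omega_\lambda).\tag{11}$$
In particular, $\iota$ is semialgebraic.

For fixed $v$, the set $\{\lambda\in P\mid v^TL_\lambda v\ge0\}$ is compact and convex. Its complement in $P$ has $\chi_c=1$ if the set is empty, and $\chi_c=0$ otherwise. Fubini's theorem for $\{(\lambda,v)\mid\lambda\in P,\ v\in\Omega_\lambda\}$ yields
$$\int_P\chi_c(\Omega_\lambda)\,d\chi_c(\lambda)=\chi_c(\Omega\cap\operatorname{ri}K).$$
Integrating (11) and using $\chi_c(P)=1$ proves (10). ∎

The cone $K$ is a subspace exactly when some multiplier is strictly complementary [11, Lemma 2]. In that case only the inertia of the matrices $L_\lambda|_K$ matters.

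**Corollary 1.** *In Theorem 1, suppose that $K$ is a subspace. Let $P_j$ be the compact set of $\lambda\in P$ for which $L_\lambda|_K$ has at most $j$ negative eigenvalues. Then*
$$\operatorname{ind}=(-1)^k+2\sum_{j=0}^{k-1}(-1)^j\chi(P_j).$$

*Proof.* By (7), $\iota=(-1)^j$ on $P_j\setminus P_{j-1}$, where $P_{-1}=\emptyset$. Sum by parts in (10), using $P_k=P$. ∎

**Example 1.** In (5), the multipliers are $(s,1-s)$ with $s\in[0,1]$, and $K$ is a plane. We have $L_\lambda|_K=\operatorname{diag}(2s-\frac32,\frac12-2s)$. Thus $P_0$ is empty and $P_1$ corresponds to $[0,\frac14]\cup[\frac34,1]$. The index is $1-4=-3$, although $\iota$ takes only the values $\pm1$.

**Remark 1.** Symmetry is needed in (10). Consider the model with
$$K=\mathbb R^2,\quad P=[-\tfrac12,\tfrac12],\quad A_s=\operatorname{diag}(s,-s),\quad J=\begin{pmatrix}1&-2\\0&0\end{pmatrix}.$$
Here $\iota(s)=1$ for $s\le0$ and $\iota(s)=-1$ for $s>0$, so the integral is $1$. The only singular matrix is $L_0$. Its kernel is spanned by $v=(2,1)$, and $P(v)=\{\frac12\}$. Shrinking $P$ to $\{\frac12\}$ therefore preserves nonsingularity, and (7) gives $\operatorname{ind}=-1$.

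## 5. Multiplicity of the solution map

From now on $J$ is arbitrary unless stated otherwise.

**Lemma 4.** *Consider a regular model, and let $B$ be the branch set of $\Psi$.*

(a) *The map $\Psi$ is open and proper, with finite fibers, and the model is nonsingular. Every derived model is regular, and its index is the local degree of $\Psi$ at the corresponding point.*

(b) *If $h$ coincides on $K$ with a quadratic form, then $|\operatorname{ind}|=1$.*

(c) *If $\Psi(B)$ lies in a closed semialgebraic set $Z$ of dimension at most $m-2$ with simply connected complement, then $|\operatorname{ind}|=1$. This applies if $B$ is empty or $\dim B\le m-3$.*

*Proof.* (a) Metric regularity makes $\Psi$ open. Since $\Psi$ is semialgebraic, there is $\nu$ such that its fibers over a dense set have at most $\nu$ points. Suppose some fiber contains $\nu+1$ points. The images of disjoint neighborhoods of these points have a nonempty open intersection, which is a contradiction.

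So all fibers are finite. Homogeneity gives $\Psi^{-1}(0)=\{0\}$ and properness. The assertions on derived models follow from Lemmas 1 and 3.

(b) Here $G=L+N_K$ for a matrix $L$. By Proposition 2, $\Psi$ is injective near $0$. Apply Proposition 3.

(c) The fibers are finite, so $\dim\Psi^{-1}(Z)\le m-2$, and $\mathbb R^m\setminus\Psi^{-1}(Z)$ is connected. On this set $\Psi$ is a proper local homeomorphism to $\mathbb R^m\setminus Z$, hence a covering. It has one sheet, so $|\operatorname{ind}|=1$.

For the last assertion take $Z=\Psi(B)$. This set is closed and semialgebraic, and its complement is simply connected by general position. ∎

**Theorem 2.** *Assume that $\Sigma$ has the Aubin property at $(0,\bar y)$. Then (4) holds and $\operatorname{ind}\ne0$. For every sufficiently small neighborhood $\mathcal V$ of $\bar y$ there is a neighborhood $\mathcal U$ of $0$ such that*
$$1\le\#(\Sigma(b)\cap\mathcal V)\le|\operatorname{ind}|\qquad(b\in\mathcal U).$$
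*The upper bound is attained on an open dense subset of $\mathcal U$. Moreover, the following are equivalent:*

(i) *the GE is strongly regular;*

(ii) $|\operatorname{ind}|=1$;

(iii) *the linearized problem $b\in Jv+D\hat N_\Gamma(\bar y,\bar y^*)(v)$ has exactly one solution for every $b$.*

*Proof.* By Lemma 2, $(\Phi,\Pi)$ is a bi-Lipschitz parametrization of $\operatorname{gph}\Sigma$ near $(0,\bar y)$. Hence $\Phi$ is metrically regular near $\bar z$. By Lemmas 1(b) and 4(a), the model is regular and nonsingular. So (4) holds, and $\bar y$ is isolated in $\Sigma(0)$.

Both MSCQ and the Aubin property hold at every nearby $(b,y)\in\operatorname{gph}\Sigma$. The same argument at that point shows that $y$ is isolated in $\Sigma(b)$. Thus $\Phi$ is open with discrete fibers near $\bar z$, and Proposition 3 applies.

Choose a small closed ball $D$ about $\bar z$ in which $\Phi$ has no other zero. For small $b$,
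$$\operatorname{ind}=\sum_{z\in D,\ \Phi(z)=b}i(\Phi,z).$$
Local degrees are nonzero and have one sign. The terms all have modulus one unless $b$ lies in the image of the branch points in $D$, which is closed and nowhere dense. For small $\mathcal V$, and then small $b$, the points in the sum correspond bijectively to $\Sigma(b)\cap\mathcal V$. This proves the counting assertion.

A single-valued localization with the Aubin property is Lipschitz, so (i) and (ii) are equivalent. The same count for the proper map $\Psi$ shows that (ii) and (iii) are equivalent. ∎

The next theorem locates the source of nonuniqueness. Let $E$ be a face of $K$, let $v\in E$, and let $Q$ be a face of $P(v)$. Define the subspaces
$$\begin{aligned}
V&=\{u\in\operatorname{span}E\mid u^TA_\mu v=0\ \text{for all }\mu\in\operatorname{par}Q\},\\
\mathcal M&=\{\mu\in\operatorname{par}Q\mid A_\mu v\in E^\perp\},\\
W&=\{u\in V\mid w^TA_\mu u=0\ \text{for all }w\in V,\ \mu\in\mathcal M\}.
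\end{aligned}\tag{12}$$
Relations of the kind defining $W$ also bound the domain of the regular coderivative in [11, Theorem 2].

**Theorem 3.** *Assume that $\Sigma$ has the Aubin property at $(0,\bar y)$ and that the GE is not strongly regular. Then $E$, $v$ and $Q$ can be chosen so that*
$$\dim V-\dim W=2$$
*and, for some $\mu\in\mathcal M$, the form $A_\mu|_V$ has exactly one positive and exactly one negative eigenvalue.*

*Proof.* The model is regular and $|\operatorname{ind}|>1$. By Lemma 4(c), the branch points correspond to a nonempty semialgebraic set $\mathcal B\subset\operatorname{gph}\partial h$ of dimension at least $m-2$.

For $(v,v^*)\in\mathcal B$, let $Q\times C$ be the smallest face of $P\times K^\circ$ containing
$$Y=\{(\lambda,\eta)\in P(v)\times N_K(v)\mid A_\lambda v+\eta=v^*\}.$$
Then $Q\subset P(v)$, $C\subset N_K(v)$, and $Y$ meets $\operatorname{ri}(Q\times C)$. The face $E=K\cap C^\perp$ contains $v$ and satisfies $E^\perp=\operatorname{span}C$. Define $V$, $\mathcal M$ and $W$ by (12).

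The image of $Q\times C$ under $(\lambda,\eta)\mapsto A_\lambda v+\eta$ lies in $\partial h(v)$. It has $v^*$ in its relative interior, and its parallel subspace is $V^\perp$. Also, $P'$ is the projection of $Y$. The derived model therefore satisfies
$$K'\subset V,\qquad P'-P'\subset\mathcal M.\tag{13}$$

The triple $(Q,C,\dim V)$ takes finitely many values, each on a semialgebraic set. So it is constant on a $C^1$ manifold $\mathcal S\subset\mathcal B$ of dimension at least $m-2$. Fix $(v,v^*)\in\mathcal S$ and $\lambda\in P'$. Let $(v(t),v^*(t))$ be a $C^1$ curve in $\mathcal S$ through this point, with velocity $(u,u^*)$ at $t=0$.

We have $v(t)\in E$ and $v(t)^TA_\mu v(t)=0$ for $\mu\in\operatorname{par}Q$. Differentiation gives $u\in V$.

The spaces $V(t)$ are kernels of a $C^1$ matrix function of constant rank. Thus any $w\in V$ extends to a $C^1$ curve $w(t)\in V(t)$, along which
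$$w(t)^TA_\mu v(t)=0\quad(\mu\in\operatorname{par}Q),\qquad w(t)^T\bigl(v^*(t)-A_\lambda v(t)\bigr)=0.$$
Differentiate at $t=0$, taking $\mu\in\mathcal M$. The terms containing $\dot w(0)$ vanish, because $\dot w(0)\in\operatorname{span}E$, while $A_\mu v$ and $v^*-A_\lambda v$ lie in $E^\perp$. We obtain
$$u\in W,\qquad u^*-A_\lambda u\in V^\perp.$$
Consequently $m-2\le\dim\mathcal S\le\dim W+m-\dim V$, that is, $\dim V-\dim W\le2$.

Suppose every $A_\mu|_V$ with $\mu\in\mathcal M$ were semidefinite. By (13), the forms $A_\lambda|_V$ at the vertices of $P'$ would be totally ordered, and one would dominate the rest. The function $h'$ of the derived model would then be quadratic on $K'$. By Lemma 4(a),(b), the local degree at $v+\alpha v^*$ would be $\pm1$, which is impossible at a branch point.

So some $A_\mu|_V$ with $\mu\in\mathcal M$ is indefinite. Its kernel contains $W$, and both conclusions follow. ∎

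## 6. Applications

### 6.1. Existence and uniqueness of solutions

The index supplies an existence statement to accompany the isolated calmness given by (4).

**Corollary 2.** *Assume (4). If $\operatorname{ind}\ne0$, then every neighborhood of $\bar y$ meets $S(x)$ for all $x$ sufficiently close to $\bar x$. The index is odd if $K$ is a subspace. It equals $1$ if*
$$\max_{\lambda\in P}v^TL_\lambda v\ge0\quad\text{for all }v\in K.\tag{14}$$

*Proof.* Replacing $\bar x$ by a nearby $x$ is a uniformly small perturbation of $\Phi$, so a nonzero degree gives a zero near $\bar z$. If $K$ is a subspace, then $h$ is even and $\Psi$ is odd, and Borsuk's theorem applies.

Under (14), deform $(J,A)$ to $((1-t)J+tI,(1-t)A)$. Pairing the inclusion $0\in G(v)$ with $v$ shows that these models are nonsingular for $0<t\le1$. At $t=1$ the index is $1$, by (9). ∎

**Corollary 3.** *Let $d=\dim P$. The Aubin property of $\Sigma$ implies strong regularity in each of the following cases:*

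(a) *some multiplier belongs to $\bar\Lambda(v)$ for all $v\in K$;*

(b) *condition (14) holds;*

(c) *for every nonzero $\mu\in\operatorname{par}P$, the restriction of $A_\mu$ to $K\cap(-K)$ has more than $d$ positive or more than $d$ negative eigenvalues;*

(d) *$P$ is a segment with direction $\mu$, and there is no face $E$ of $K$ such that $A_\mu|_{\operatorname{span}E}$ is indefinite of rank two.*

*Proof.* Cases (a) and (b) follow from Theorem 2 together with Lemma 4(b) and Corollary 2, respectively.

If strong regularity fails, take $E$, $Q$ and $\mu$ from Theorem 3. The codimension of $V$ in $\operatorname{span}E$ is $\dim Q-\dim\mathcal M\le d-1$. Hence $A_\mu$ has at most $d$ eigenvalues of either sign on $\operatorname{span}E$, which contains $K\cap(-K)$. This contradicts (c). If $d=1$, then $V=\operatorname{span}E$, which contradicts (d). ∎

Case (a) includes the constancy assumption on $\bar\Lambda(\cdot)$ in [11, Theorem 3].

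### 6.2. Classification of critical cones

We use the following variant of 2-regularity; compare [12].

**Definition 3.** A model is *2-regular* if, for every nonzero $v\in K$,
$$\mu\in\operatorname{par}P(v),\quad A_\mu v\in E(v)^\perp\qquad\Longrightarrow\qquad\mu=0,$$
where $E(v)$ is the smallest face of $K$ containing $v$. The constraints are 2-regular if the model of the GE is.

For fixed $P$ and $K$, almost every choice of Hessians is 2-regular. Indeed, for faces $Q$ of $P$ and $E$ of $K$, the map sending $(A,v)$ to the functional $\mu\mapsto v^TA_\mu v$ on $\operatorname{par}Q$ is a submersion for $0\ne v\in\operatorname{span}E$. The parametric transversality theorem then applies.

Call a polyhedral cone *exceptional* if it is linearly isomorphic to $\mathbb R^2$, or to $\mathbb R\times C$ with $C\ne\{0\}$ pointed. By a *counterexample* we mean a GE that is not strongly regular although $\Sigma$ has the Aubin property.

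**Theorem 4.**

(a) *If $J$ is symmetric and $K$ is pointed or a line, then the Aubin property of $\Sigma$ implies strong regularity. Every other polyhedral cone is linearly isomorphic to the critical cone of a counterexample.*

(b) *If the constraints are 2-regular and $K$ is not exceptional, then the Aubin property of $\Sigma$ implies strong regularity, for arbitrary $J$. Every exceptional cone is linearly isomorphic to the critical cone of a counterexample with 2-regular constraints.*

*The counterexamples can be chosen with $F(\bar x,\cdot)$ the gradient of a quadratic function, and with convex constraints of degree at most two having a Slater point. Under 2-regularity, the plane admits every odd value $|\operatorname{ind}|\ge3$, and each other exceptional cone admits every value $|\operatorname{ind}|\ge2$.*

*Proof.* For the positive assertions, Theorem 2 reduces the task to showing that $|\operatorname{ind}|=1$ for a regular model. If $\dim K\le1$, then $h$ is quadratic on $K$ and Lemma 4(b) applies. So let $\dim K\ge2$.

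*Step 1: $J$ is symmetric and $K$ is pointed.* Take $\Psi=\nabla e$ as in Theorem 1. By Proposition 3, the semialgebraic branch set $B$ has codimension at least two, so its complement is connected. On the nonempty open set $\operatorname{int}K^\circ$ we have $p=0$ and $e(z)=\|z\|^2/(2\alpha)$.

Ball [3] proved that a $C^1$ function on an open convex set is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane at one point. Applied along chains of balls, this shows that $e$ is locally convex outside $B$.

In any given direction, almost every line misses $B$. By continuity, $e$ is convex. Since $e(0)=0$ and $\nabla e(0)=0$, we have $e\ge0$. Proposition 4 gives $\operatorname{ind}=1$.

*Step 2: the model is 2-regular and $K$ is not pointed.* For $v\ne0$, 2-regularity makes $P'$ a singleton, because $N_K(v)\subset E(v)^\perp$. By Lemma 4(a),(b), such points are not branch points. Hence, in every regular and 2-regular model,
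$$p=0\ \text{on }B,\qquad\Psi(B)\subset K^\circ.\tag{15}$$

Since $K$ is neither pointed nor exceptional, its lineality space has dimension at least two. Thus $\dim K^\circ\le m-2$.

If $K$ is a subspace, then $\dim K\ge3$, and $\mathbb R^m\setminus K^\circ$ is simply connected. Otherwise choose $a\in K^\circ$ with $-a\notin K^\circ$. Then $\mathbb R^m\setminus K^\circ$ is star-shaped about $-a$. In both cases Lemma 4(c) applies with $Z=K^\circ$.

*Step 3: the model is 2-regular and $K$ is pointed of dimension two.* Fix $b\in\operatorname{int}K^\circ$. The derived cone at $(0,b)$ is $\{0\}$, so the local degree there is $1$. By Proposition 3, all local degrees are positive.

Call a ray of $K$ *dividing* if it is an extreme ray or if $P(v)$ is not a singleton on it. On an interior dividing ray, a form $v^TA_\mu v$ vanishes, where $\mu$ is a difference of two distinct vertices of $P(v)$. By 2-regularity, this form is not identically zero on $\operatorname{span}K$. So there are finitely many dividing rays.

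Let $a,a'$ generate consecutive dividing rays. Between them, $P(v)$ is a fixed singleton $\{\lambda\}$ and the derived cone is $\operatorname{span}K$. Thus (7) gives $\det(L_\lambda|_{\operatorname{span}K})>0$.

We also have $\operatorname{par}\partial h(a)=a^\perp$. For an extreme ray this holds because $N_K(a)$ spans $a^\perp$, and for an interior dividing ray it follows from 2-regularity. At a relative interior point of $\partial h(a)$ the derived cone is therefore $\mathbb Ra$. Since $\lambda\in P(a)$, formula (7) gives $a^TL_\lambda a>0$. The same holds for $a'$.

Hence the matrix $(c_{ij})=[a\ a']^TL_\lambda[a\ a']$ has positive diagonal and positive determinant.

Suppose $b\in G(v)$ with $v\ne0$. If $v$ is on a dividing ray, then $b^Tv=v^TL_\lambda v>0$, contrary to $b\in K^\circ$. Otherwise $v=sa+ta'$ with $s,t>0$ in one of the sectors, and
$$c_{11}s+c_{12}t=a^Tb<0,\qquad c_{21}s+c_{22}t=a'^Tb<0.$$
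These inequalities imply $c_{11}c_{22}<c_{12}c_{21}$, again a contradiction. So $\Psi^{-1}(b)=\{\alpha b\}$ and $\operatorname{ind}=1$.

*Step 4: the model is 2-regular and $K$ is pointed of dimension at least three.* We use induction on $\dim K$. The derived model at $(0,v^*)$ is $(J,A,P,K\cap\{v^*\}^\perp)$. It is regular and 2-regular, and its cone is a proper face of $K$ unless $v^*\in K^\perp$. By (15) and the induction hypothesis, $\Psi(B)\subset K^\perp$. This subspace has codimension at least three, so Lemma 4(c) applies.

*Step 5: construction of the counterexamples.* Fix an integer $r\ge2$ and a number $c$ with $\cos(\pi/r)<c<1$. For $u\in\mathbb R^2$ with polar angle $\theta$, put
$$\varphi_j(u)=\|u\|^2\cos(2\theta-\theta_0-2\pi j/r),\qquad\varphi(u)=\max_{1\le j\le r}\varphi_j(u)-c\|u\|^2.$$
Each $\varphi_j$ is a quadratic form with eigenvalues $\pm1$.

For $u\ne0$, the maximum is attained by one index, except on $r$ *break lines*, where it is attained by two. On these lines, $\varphi(u)=(\cos(\pi/r)-c)\|u\|^2$. The set $\{\varphi<0\}$ consists of $2r$ disjoint open sectors. Choose $\theta_0$ so that $e_1=(1,0)$ is on no break line and $\varphi(e_1)<0$.

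Let $K_0\subset\mathbb R^k$, $k\ge2$, be a full-dimensional polyhedral cone containing a line. Write $v=(u,w)\in\mathbb R^2\times\mathbb R^{k-2}$. After a linear change of coordinates, one of the following holds:

* **Case I.** $K_0=\mathbb R^2\times K_1$ for a polyhedral cone $K_1$.
* **Case II.** $K_0=\mathbb R\times C$, where $u_2\ge0$ and $\|w\|\le\varepsilon u_2$ for $(u_2,w)\in C$. Here $\varepsilon>0$ can be taken as small as we wish.

In the variables $y=(v,\tau)$, take $F(\bar x,\cdot)=\nabla f$ and $\bar y=0$, where
$$f(y)=\tau+\tfrac12\|w\|^2-\tfrac12(1+c)\|u\|^2,$$
$$\Gamma=\{(v,\tau)\mid v\in K_0,\ \tfrac12(\varphi_j(u)+\|u\|^2)\le\tau,\ j=1,\dots,r\}.$$
We describe $K_0$ by its facet inequalities. The constraints are convex and have a Slater point. The facet multipliers vanish, the other multipliers form the unit simplex, and $K=K_0\times\{0\}$. Up to a rotation, problem (5) is the case $K_0=\mathbb R^2$, $r=2$, $c=\frac12$.

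Suppose that $K_0$ is the plane or that Case II holds. Then every nonzero $v\in K_0$ has $u\ne0$, so $P(v)$ is a vertex or an edge. For an edge with direction $\mu$, the vector $A_\mu v$ is a nonzero normal to the break line in the $u$-plane. It is not orthogonal to $e_1$, which lies in every face of $K_0$. Thus the constraints are 2-regular.

*Step 6: the Aubin property.* Put
$$H(v)=\tfrac12\bigl(\varphi(u)+\|w\|^2\bigr)+\delta_{K_0}(v),\qquad Tv=(-(1+c)u,w).$$
For $\beta<1$, we have $(v,\tau)\in\Sigma(b,\beta)$ exactly when
$$\frac{b-\beta Tv}{1-\beta}\in\partial H(v),\qquad\tau=\tfrac12\bigl(\max_j\varphi_j(u)+\|u\|^2\bigr).$$
The left side of the inclusion has zero derivative in $v$ at $\beta=0$. By the implicit mapping theorem for metrically regular maps [7, Section 3F], it suffices to show that $\partial H$ is metrically regular at $(0,0)$.

In Case I, $\partial H$ is the product of the planar map and the strongly monotone map $I+N_{K_1}$. So we need only treat the plane and Case II.

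The faces of $K_0$ and the hyperplanes over the break lines divide $K_0$ into finitely many relatively open cones $\sigma$. On each of them, $H$ equals one of the forms
$$\tfrac12v^TD_jv=\tfrac12\bigl(\varphi_j(u)-c\|u\|^2+\|w\|^2\bigr).$$
For $v\in\sigma$ and $v^*\in\partial H(v)$, the vector $v^*-D_jv$ is orthogonal to $U=\operatorname{span}\sigma$. Hence the normal map $v+\alpha v^*\mapsto v^*$ is piecewise linear. On the piece belonging to $\sigma$, its determinant has the sign of $\det(D_j|_U)$. The cone $\sigma=\{0\}$ contributes only the nowhere dense set $K_0^\circ$ and can be ignored.

For every other $\sigma$, the space $U$ contains a vector on which $D_j$ is negative. If $\sigma$ lies over a break line, any nonzero vector of $\sigma$ will do, provided $\varepsilon^2<c-\cos(\pi/r)$. Otherwise $U$ is the span of a face of $K_0$ and contains $e_1$.

Now $D_j$ has one negative and $k-1$ positive eigenvalues. Its restriction to a subspace containing a negative vector is therefore nonsingular, with exactly one negative eigenvalue. Thus all determinants are negative.

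A continuous piecewise affine map of $\mathbb R^k$ whose pieces have determinants of one nonzero sign is surjective, and its multivalued inverse is Lipschitz (Gowda and Sznajder [14]). Hence $\partial H$ is metrically regular.

*Step 7: the index.* We apply (9), identifying $\Omega$ with $\{H<0\}$. In Case I, shrinking $w$ to $0$ retracts $\Omega$ onto $\{\varphi<0\}$. Hence
$$\operatorname{ind}=1-2r.$$

In Case II, the function $\varphi(\cdot,1)$ has exactly $2r$ zeros, all simple, and tends to $-\infty$ at both ends. For small $\varepsilon$, every fiber of $\Omega$ over $\operatorname{ri}C$ therefore consists of $r+1$ open intervals. So $\chi_c(\Omega\cap\operatorname{ri}K_0)=(-1)^k(r+1)$, and
$$\operatorname{ind}=-r.$$

By Theorem 2, these problems are not strongly regular and have the asserted multiplicities. ∎

## 7. Conclusion

Under metric subregularity of the constraints, the graphical derivative (3) determines whether a solution map with the Aubin property is single-valued, and how many branches it has. For symmetric Jacobians this number is given by formula (10). Nonunique multipliers can destroy the Dontchev–Rockafellar equivalence, but only through the rank-two configuration of Theorem 3. For 2-regular constraints this is possible exactly for the exceptional critical cones.

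We have not given a test for the Aubin property itself, and formula (10) does not extend to nonsymmetric Jacobians. We also leave open whether a pointed critical cone forces the equivalence when both symmetry and 2-regularity are dropped.
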